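# Counting the local minima of symmetric quantum signal processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase factors of symmetric quantum signal processing are often computed by minimizing a non-convex cost function. Its global minima are known explicitly. We determine all of its local minima when the target is a small multiple of a polynomial with nonzero Chebyshev coefficients. To leading order, each local minimum reproduces a Chebyshev truncation of the target. For even degree $d$, exactly $2^{j/2+2}$ of them belong to the truncation of degree $j$, so there are $2^{d/2+3}-8$ in total. For odd degree, the count depends on the signs of the coefficients. The non-global minima are caused by real roots of the complementary polynomial that cannot leave the real axis. The same mechanism gives exponential lower bounds under an explicit norm condition, as well as local minima that survive both additional layers and the removal of the symmetry constraint.

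## 1 Introduction

Let $f$ be a real polynomial of degree at most $d$, with the parity of $d$ and with $\|f\|_\infty:=\max_{[-1,1]}|f|<1$. Quantum signal processing (QSP) [1] encodes such a target in phase factors $\Phi=(\phi_0,\dots,\phi_d)$ through

$$
U(x,\Phi)=e^{\mathrm i\phi_0Z}We^{\mathrm i\phi_1Z}\cdots We^{\mathrm i\phi_dZ},\qquad W=e^{\mathrm i\arccos(x)X},\qquad g_\Phi(x)=\operatorname{Re}\langle0|U(x,\Phi)|0\rangle, \tag{1}
$$

where $X,Y,Z$ are the Pauli matrices. Symmetric QSP imposes $\phi_l=\phi_{d-l}$, which leaves $n+1$ free phases, $n:=\lfloor d/2\rfloor$. The method of [2] solves $g_\Phi=f$ by minimizing

$$
F(\Phi)=\frac1{n+1}\sum_{k=1}^{n+1}|g_\Phi(t_k)-f(t_k)|^2,\qquad t_k=\cos\frac{(2k-1)\pi}{4(n+1)}. \tag{2}
$$

Wang, Dong and Lin [3] listed the global minima of $F$ in terms of the roots of $1-f^2$. They also found non-global local minima numerically, even for a quartic target of very small norm. We ask whether these can be listed too: *which polynomial does a trapped optimizer compute, and how many traps are there?*

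### 1.1 Main results

We count on the torus $\mathbb T_d$ of symmetric phase factors. A phase that occurs twice is taken modulo $\pi$, and the unpaired middle phase (for even $d$) modulo $2\pi$. The domain $D_d$ of [3] contains one representative of each point. We write $f=\sum_jf_jT_j$ in the Chebyshev basis and $\Pi_jf=\sum_{l\le j}f_lT_l$.

**Theorem 1 (All local minima for small targets).** *Let $d\ge2$ and $J=\{j:1\le j\le d,\ j\equiv d \bmod 2\}$. Suppose that $f_j\neq0$ for all $j\in J$. For the target $\epsilon f$ with $\epsilon>0$ sufficiently small, every local minimum of $F$ on $\mathbb T_d$ is strict, and the local minima split into classes indexed by $j\in J$ with the following properties.*

1. *All members of class $j$ realize the same polynomial $g^{(j)}=\epsilon\,\Pi_jf+\mathcal O(\epsilon^{1+2/j})$. Class $d$ consists of the global minima.*
2. *The size of class $j$ is exactly*
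$$
N_j=\begin{cases}2^{j/2+2}, & d\text{ even},\\ 2^{(j+1)/2}, & d\text{ odd, and either } j\ge d-2\text{ or }f_jf_{j+2}<0,\\ 0,&\text{otherwise.}\end{cases}
$$
3. *These points remain local minima when the symmetry constraint is dropped, except possibly class $d-2$ when $d$ is odd and $f_{d-2}f_d>0$.*

Thus the energy levels of the local minima are, to leading order, the squared Chebyshev truncation errors. For even $d$ there are $2^{d/2+2}$ global minima and $2^{d/2+2}-8$ others.

Our second result replaces "sufficiently small" by an explicit condition, and the exact count by a lower bound. Let $\|\cdot\|$ be the $L^2$ norm for the measure $\mathrm dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. Let $\kappa(f)$ be the number of conjugate pairs of non-real roots of the polynomial

$$\mathfrak F_f(y):=1-f(\sqrt y)^2.$$

**Theorem 2 (Non-real roots force local minima).** *Let $d$ be even. For almost every target $f$, and every $m$ satisfying*

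$$
1\le m\le\kappa(f),\qquad \|f\|_\infty+\sqrt{d+1}\,\|f-\Pi_{2m}f\|<1,
$$

*the function $F$ has at least $2^{m+2}$ strict local minima that realize one polynomial $g$ with $\kappa(g)<m$ and $0<\|g-f\|\le\|f-\Pi_{2m}f\|$. They remain local minima without the symmetry constraint.*

The norm condition holds for all $m$ when $\|f\|_\infty\le1/(2\sqrt{d+1})$. This contains the regime in which [3] proves local strong convexity. At larger norms, it holds whenever the Chebyshev tail is small enough.

Finally, using more layers than the target requires need not remove the traps or lower their energy to zero.

**Theorem 3 (Local minima at every depth).** *Let $f$ be an odd target with $f_1>0$ and $\lambda:=f'(0)\in(0,\frac32)$. Suppose that $f''(x)<-\lambda^3x$ on $(0,1]$. There is $c>0$ such that, for every odd $d\ge\deg f$, the cost function has a strict local minimum of the form $(\frac\phi2,\phi,\dots,\phi,\frac\phi2)$ with $F\ge c$. It remains a local minimum without the symmetry constraint. The same holds for the target $-f$.*

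### 1.2 Background and related works

Existence of phase factors and their construction by root finding are due to [1, 4, 5]. The closest work to ours is [3], whose parameterization we use throughout. Much of the subsequent theory concerns one global minimum, the maximal solution, and how to compute it [6, 7, 8]; see the survey [9].

Less is known about the rest of the landscape. For single-qubit circuits with general gates, Poppel et al. [10] relate conditioning to the choice of roots, and observe numerically that stalled runs struggle with the top Fourier coefficient. Courtney [11] gives numerical evidence of non-global minima in bivariate QSP. Senge [12, Section 10.30.13] shows that fold points of parameterized circuits create local minima for nearby targets. We know of no earlier classification or exact count of the local minima of (2).

Several of our tools have classical counterparts. Common zeros also govern the critical points of sum-of-squares fitting, where the univariate problem has no spurious minima [13, 14]. The difference here is that the quadratic form in (3) below is indefinite outside $[-1,1]$. Lemma 9 is a version of the fact that a closed gap of Hill's equation can open but cannot become complex [15]. The polynomials in Lemma 13 are the constrained Chebyshev polynomials from the theory of incomplete polynomials [16, 17].

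### 1.3 Discussion and open questions

The threshold for $\epsilon$ in Theorem 1 depends on $f$ and $d$, and our proof does not estimate it. Theorem 2 is explicit, but it covers only even degrees and gives no upper bound. In particular, we do not know whether $\kappa(f)=0$ rules out non-global minima. The sizes of the basins of attraction also remain open.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ with the parity of $j$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Gauss–Chebyshev quadrature gives $F(\Phi)=\|g_\Phi-f\|^2$.

For arbitrary phases, the first row of $U$ is $(g+\mathrm iS,\ \mathrm iQ\sqrt{1-x^2})$. Here $g,S\in\mathcal P_d$, and $Q=Q_{\rm Re}+\mathrm iQ_{\rm Im}$ has both parts in $\mathcal P_{d-1}$ [4]. Moreover $g=\frac12\operatorname{tr}U$ and

$$
1-g^2=S^2-(x^2-1)(Q_{\rm Re}^2+Q_{\rm Im}^2). \tag{3}
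$$

For symmetric phases $Q$ is real, and by [3, Lemma 10] the top Chebyshev coefficient of $g$ is

$$
g_d=\cos(2\phi_0)\prod_{l=1}^{d-1}\cos\phi_l\qquad(d\ge1). \tag{4}
$$

We call $\Phi\in\mathbb T_d$ *regular* if $\prod_{l=1}^{d-1}\cos\phi_l\ne0$, and *singular* otherwise. At a singular point the circuit shortens, because

$$
We^{\pm\mathrm i\pi Z/2}W=e^{\pm\mathrm i\pi Z/2}. \tag{5}
$$

### 2.2 Complementary polynomials

Put $x=(w+w^{-1})/2$, $z=w^2$ and $y=x^2=(z+2+z^{-1})/4$. For symmetric $\Phi$, define the real polynomial

$$
A(z)=\sum_{l=0}^dA_lz^l:=w^d\Big(S(x)+\frac{w-w^{-1}}2Q(x)\Big).
$$

The map $(S,Q)\mapsto A$ is a linear bijection onto the real polynomials of degree at most $d$, and (3) becomes

$$
A(z)A(1/z)=\mathfrak F_g(y). \tag{6}
$$

In particular $A_0A_d=-g_d^2/4$. The difference $A_d-A_0$ is the top coefficient of $Q$ in the Chebyshev basis of the second kind, which equals $\prod_{l=1}^{d-1}\cos\phi_l$ by [3, Lemma 10]. In this notation the parameterization of [3] reads as follows.

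**Theorem 4 ([3, Theorem 1]).** *For $d\ge1$, the map $\Phi\mapsto(g,A)$ is a bijection from the regular points of $\mathbb T_d$ onto the solutions of (6) with $A_d\ne A_0$ if $d$ is even, and with $A_d>A_0$ if $d$ is odd.*

When $A\ne0$, we regard $A$ and $\mathfrak F_g$ as having $d$ roots each on the Riemann sphere, with missing roots placed at $\infty$. By (6), the map $z\mapsto y$ sends the roots of $A$ to those of $\mathfrak F_g$. It takes the unit circle onto $[0,1]$. Every other point of $\mathbb R\cup\{\infty\}$ has two distinct preimages $r,1/r$ in $\mathbb R\cup\{\infty\}$.

## 3 Contact points

### 3.1 Lifting perturbations to phase factors

**Definition 5 (Contact).** A *contact* of $\Phi$ is a point of $(\mathbb R\cup\{\infty\})\setminus[0,1]$ whose two preimages are both roots of $A$ of odd multiplicity.

At a regular point $A_0$ and $A_d$ do not both vanish, so all contacts are finite. For a finite contact $y_i$, put $x_i=\sqrt{y_i}$. The definition of $A$ and (6) give

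$$
S(x_i)=Q(x_i)=0,\qquad U(x_i,\Phi)=\pm I,\qquad g(x_i)=\pm1,\qquad g'(x_i)=0. \tag{7}
$$

For odd $d$ we have $\mathfrak F_g\ge1$ on the negative axis, so $y_i>1$. For either parity, $\gamma(y):=g(\sqrt y)$ is therefore real near $y_i$.

One family of singular points will also matter. For odd $d\ge3$, call $\Phi$ *exceptional* if its free phases are $(\Psi,\pi/2)$, where $\Psi\in\mathbb T_{d-2}$ and $\deg g_\Psi=d-2$. Then $U(x,\Phi)=-U(x,\Psi)$ by (5), and $A=-zA_\Psi$. The contacts of $\Phi$ are those of $\Psi$ together with $\infty$.

**Lemma 6 (Counting).** *Let $g\in\mathcal P_d$ have degree $d\ge1$ and $\|g\|_\infty<1$. Suppose that the roots of $\mathfrak F_g$ consist of $k$ real double roots, $\rho$ real simple roots, and $\kappa$ pairs of non-real simple roots. The number of $\Phi\in\mathbb T_d$ that realize $g$ and have $k$ contacts is $2^{\rho+\kappa+1}$ for even $d$, and $2^{\rho+\kappa}$ for odd $d$.*

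*Proof.* Every such $\Phi$ is regular by (4). Each double root must be split between its two preimages. Each real simple root, and each conjugate pair, has two lifts that keep $A$ real. These choices and (6) determine $A$ up to sign, since both sides of (6) are positive on the unit circle. As $A_0A_d<0$, Theorem 4 admits both signs for even $d$ and exactly one for odd $d$. ∎

Apart from the bound $\|g\|_\infty\le1$, contacts are the only local obstruction to moving $g$.

**Lemma 7 (Lifting).** *Let $\Phi$ be regular or exceptional, and let $g^s\to g_\Phi$ in $\mathcal P_d$ as $s\downarrow0$, with $\|g^s\|_\infty\le1$. Suppose that each contact is a limit of real roots of $\mathfrak F_{g^s}$. In the exceptional case, suppose also that $\deg g^s=d$. Then for small $s$ there are $\Phi^s\in\mathbb T_d$ realizing $g^s$, with $\Phi^s\to\Phi$.*

*Proof.* See Appendix A. ∎

### 3.2 Necessary conditions

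For a regular point with contacts $y_1,\dots,y_k$, we use (7) to define

$$
j=d-2k,\qquad D(x)=\prod_{i=1}^k\Big(1-\frac{x^2}{y_i}\Big),\qquad q=\frac{g'}D\in\mathcal P_{j-1},\qquad h_i(x)=\frac{xg'(x)}{1-x^2/y_i}.
$$

Here $j\ge1$, because a constant $g$ has no contacts and otherwise $2k\le\deg g'$. Note that $D>0$ on $[-1,1]$, and that $D\mathcal P_j$ consists of the elements of $\mathcal P_d$ vanishing at every $x_i$. Since $xg'(x)=2y\gamma'(y)$,

$$
h_i(x_i)=-2y_i^2\gamma''(y_i),\qquad h_i(x_l)=0\quad(l\ne i). \tag{8}
$$

**Lemma 8.** *Let $\Phi$ be a regular local minimum for the target $f$, and put $E=g-f$.*

1. *$\|g\|\le C_d\|f\|$, where $C_d$ depends only on $d$.*
2. *If $\|g\|_\infty<1$, then $E\perp D\mathcal P_j$ and $\langle E,h_i\rangle\ge0$ for all $i$.*

*Proof.* (1) Assume $g\neq0$. Let $p$ be the monic polynomial whose zeros are those of $g$ in $[-1,1]$, with multiplicity. It has the parity of $d$. By Rolle's theorem $g'$ has at least $\deg p-1$ zeros in $[-1,1]$, and it has $2k$ more at $\pm x_i$. Hence $\deg p\le j$.

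Choose the sign of $h=\pm pD\in\mathcal P_d$ so that $h/g$ is positive on $[-1,1]$. For small $s>0$, the polynomial $g-sh$ is bounded by $1$ there and agrees with $g$ at the contacts. Lemma 7 and minimality give $\langle E,h\rangle\le0$, so

$$
\langle|g|,|h|\rangle=\langle g,h\rangle\le\|f\|\,\|h\|.
$$

The function $\langle|u|,|v|\rangle$ has a positive minimum over pairs of unit vectors in $\mathcal P_d$, which proves (1).

(2) For $h\in D\mathcal P_j$, apply Lemma 7 to $g\pm sh$. This gives $E\perp h$, and covers $h_i$ when $\gamma''(y_i)=0$. Otherwise $\gamma$ has a strict extremum at $y_i$. By (8), adding $sh_i$ with $s>0$ pushes this extremum past the value $\gamma(y_i)=\pm1$. This produces real roots tending to $y_i$ and keeps the roots at the other contacts. Lemma 7 then gives $\langle E,h_i\rangle\ge0$. ∎

### 3.3 A sufficient condition

Suppose that $\gamma(y_i)\gamma''(y_i)<0$ at a finite contact. For $\tilde g$ near $g$, let $v_i(\tilde g)$ be the value of $|\tilde g(\sqrt y)|$ at its local maximum near $y_i$. This is a smooth function of $\tilde g$, whose differential at $g$ is $h\mapsto g(x_i)h(x_i)$.

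**Lemma 9 (Persistence).** *In this situation, $v_i(g_{\tilde\Phi})\ge1$ for every $\tilde\Phi$ near $\Phi$, symmetric or not.*

*Proof.* For any phases, $(x^2-1)(Q_{\rm Re}^2+Q_{\rm Im}^2)\ge0$ at real $y$ near $y_i$. For $y_i>1$ this is clear. For $y_i<0$, the degree $d$ is even and $Q$ is odd, so both factors are nonpositive. Hence (3) gives $S^2\ge1-g^2$ there.

At $\Phi$ this yields $S^2\ge c(y-y_i)^2$ with $c>0$, so the zero of $S$ at $y_i$ is simple. For $\tilde\Phi$ near $\Phi$, the polynomial $\tilde S$ therefore vanishes at a nearby real $y$. At that point $\tilde g^2\ge1$. ∎

If $\gamma\gamma''<0$ at all contacts, then $\mathrm dv_i(h_i)>0$ and $\mathrm dv_i(h_l)=0$ for $l\ne i$, by (8). So $\mathcal M=\{v_1=\dots=v_k=1\}$ is a manifold near $g$, with tangent space $D\mathcal P_j$.

**Corollary 10.** *Suppose that $\deg g_\Phi=d$ and $\gamma\gamma''<0$ at every contact. If $g_\Phi$ is a strict local minimizer of $\|\cdot-f\|$ on $\mathcal M$, and $\langle E,h_i\rangle>0$ for all $i$, then $\Phi$ is a strict local minimum of $F$ on $\mathbb T_d$. It is also a local minimum without the symmetry constraint.*

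*Proof.* Complete $v_1,\dots,v_k$ to local coordinates on $\mathcal P_d$. At $g$, the differential of $\|\cdot-f\|^2$ is a combination of the $\mathrm dv_i$ with positive coefficients. The cost therefore increases in each $v_i$ nearby, and $g$ is a strict local minimizer on $\{v_1,\dots,v_k\ge1\}$. Now apply Lemma 9. Strictness on $\mathbb T_d$ follows because only finitely many symmetric phase factors realize $g$, by (6) and Theorem 4. ∎

## 4 Local minimizers for small targets

In this section $f$ satisfies the hypothesis of Theorem 1, the target is $\epsilon f$, and $E=g-\epsilon f$. We prove statements about small $\epsilon$ along arbitrary sequences $\epsilon\to0$, passing to subsequences on which discrete data such as $k$ are constant.

### 4.1 Sketch of the proof

1. A regular local minimum with $k$ contacts is close to the truncation of degree $d-2k$. Its contacts all tend to infinity on one side.
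2. Singular local minima are exceptional.
3. After rescaling, the polynomial converges to a constrained Chebyshev polynomial. The implicit function theorem then gives existence and uniqueness.
4. Lemma 6 counts the phase factors.

### 4.2 Regular phase factors

**Lemma 11.** *Let $d\geq 1$. Along a sequence of regular local minima with $k$ contacts,*

$$
|y_i|\to\infty,\qquad D\to1,\qquad g/\epsilon\to\Pi_jf,\qquad q/\epsilon\to(\Pi_jf)'.
$$

*Eventually $\deg g=d$, $E\perp D\mathcal P_j$, and $y_if_jf_{j+2}<0$ for every contact.*

*Proof.* Lemma 8(1) gives $g=\mathcal O(\epsilon)$. Since $|g(x_i)|=1$, the contacts tend to infinity and $D\to1$. Let $p$ be a limit point of $g/\epsilon$. From $g'=Dq$ we get $p\in\mathcal P_j$, and Lemma 8(2) gives $p-f\perp\mathcal P_j$. Thus $p=\Pi_jf$. As $f_j\neq0$, eventually $\deg q=j-1$ and $\deg g=d$.

Next, $h_i=xg'+y_i^{-1}x^2h_i$ and $xg'\in D\mathcal P_j$. Therefore

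$$
\frac{y_i\langle E,h_i\rangle}{\epsilon^2}=\frac{\langle E,x^2h_i\rangle}{\epsilon^2}\longrightarrow\big\langle\Pi_jf-f,\ x^3(\Pi_jf)'\big\rangle=-\frac j8f_jf_{j+2}. \tag{9}
$$

The last equality holds because $x^3(\Pi_jf)'$ has top Chebyshev term $\frac j4f_jT_{j+2}$. The sign of $y_i$ now follows from Lemma 8(2). ∎

### 4.3 Singular phase factors

**Lemma 12.** *For small $\epsilon$, every singular local minimum is exceptional and realizes $\epsilon\Pi_{d-2}f$. It can occur only if $f_{d-2}f_d>0$.*

*Proof.* We use induction on $d$. For $d\le1$ all points are regular. For $d=0$, a local minimum has $g=\cos\phi_0=\epsilon f_0$, and we put $j=0$, $D=1$.

We first record an observation. Consider a sequence of critical points $\Phi$ of $F$ with $U(x,\Phi)=\pm U(x,\Psi)$. Suppose that $\Psi$ is a regular local minimum in degree $\delta\le d-2$ for the target $\pm\epsilon\Pi_\delta f$. Then:

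> $(*)$ Eventually no derivative $h=\partial g_\Phi/\partial\phi_l$ has degree exactly $\delta+2$.

Indeed, $U=\pm I$ at each contact of $\Psi$, and $U^{-1}\partial_{\phi_l}U$ is traceless. So $h$ is divisible by the polynomial $D$ of $\Psi$. Let $j=\delta-2k$, where $\Psi$ has $k$ contacts. If $\deg h=\delta+2$, then $h$ and $D\mathcal P_j$ span $D\mathcal P_{j+2}$. The residual $E$ is orthogonal to this space, by criticality and Lemma 11. In the limit $\Pi_jf-f\perp\mathcal P_{j+2}$, which contradicts $f_{j+2}\neq0$.

Now let $\Phi$ be a singular local minimum. In each case below, one phase equals $\pm\pi/2$. With that phase fixed, (5) defines an affine surjection onto a torus of lower degree. This map is open, so it takes $\Phi$ to a local minimum of the lower-degree problem.

*Case 1: $\phi_l=\pi/2$ for some $1\le l<n$.* Applying (5) at positions $l$ and $d-l$ gives $U(x,\Phi)=U(x,\Phi')$ with $\Phi'\in\mathbb T_{d-4}$. By induction, $\Phi'$ is regular or exceptional. So $(*)$ applies with $\delta=d-4$ or $\delta=d-6$, respectively. By Lemma 11, $1-g^2$ is nonzero of degree $2\delta$; this is also true for $\delta=0$.

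Write $U=L\,(We^{\mathrm i\phi_lZ}W)\,K$ and $x=\cos\theta$, and expand

$$
KL=m_0+\mathrm i(m_1X+m_2Y+m_3Z).
$$

The $m_a$ are real trigonometric polynomials in $\theta$ of degree at most $\delta$. To see this, apply (5) at position $d-l$ inside $K$, which leaves $d-4$ factors $W$ in $KL$. If $\Phi'$ is exceptional, its right middle phase $\pi/2$ lies between two factors $W$ of $K$ and removes them as well.

Since $g=\frac12\operatorname{tr}(\mathrm iZKL)=-m_3$, we have $m_0^2+m_1^2+m_2^2=1-g^2$. Hence one of $m_0,m_1,m_2$ is nonzero of degree exactly $\delta$.

Define $\Phi_t\in\mathbb T_d$ by adding $t$ to $\phi_{l-1}$ and subtracting $t$ from $\phi_{l+1}$, or $2t$ if $\phi_{l+1}$ is the unpaired middle phase. This replaces $L$ by $Le^{\mathrm itZ}$ and $K$ by $e^{-\mathrm itZ}K$, and leaves $U$ unchanged. Thus $\Phi_t$ is a local minimum for small $t$. The two occurrences of $\phi_l$ contribute equally to the derivative, by transposition, so

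$$
\frac{\partial g}{\partial\phi_l}(\Phi_t)=-\operatorname{tr}\big(e^{\mathrm itZ}W^2e^{-\mathrm itZ}KL\big)=-2m_0\cos2\theta+2(m_1\cos2t-m_2\sin2t)\sin2\theta.
$$

The functions $1,\cos2t,\sin2t$ are linearly independent on every interval. The right side therefore has degree exactly $\delta+2$ for some arbitrarily small $t$, contradicting $(*)$.

In the remaining cases $\cos\phi_n=0$, and $\cos\phi_l\ne0$ for $1\le l<n$.

*Case 2: $d$ is even.* Now $U(x,\Phi)=U(x,\Psi)$ with $\Psi\in\mathbb T_{d-2}$, and $\Psi$ is regular by induction. We have $\cos2\phi_0\ne0$. For $d\ge4$ this follows from $\deg g=d-2$ and (4). For $d=2$ it follows from $|\sin2\phi_0|=|g|<1$. By (4), $\partial g/\partial\phi_n$ has degree $d$, contradicting $(*)$.

*Case 3: $d$ is odd.* Now $U(x,\Phi)=-U(x,\Psi)$, where $\Psi$ is a regular local minimum for $-\epsilon\Pi_{d-2}f$. Lemma 11 gives $\deg g=d-2$, so $\Phi$ is exceptional. Let $\Psi$ have $k$ contacts, and put $j=d-2-2k$.

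For small $s>0$, the polynomial $g^s=g-sx^3g'$ has degree $d$ and agrees with $g$ at the finite contacts. Its leading coefficient has the opposite sign to that of $g$, so $\mathfrak F_{g^s}$ has a real root tending to $\infty$. Lemma 7 gives $\langle E,x^3g'\rangle\le0$. Dividing by $\epsilon^2$ and using the last equality in (9), we get $f_jf_{j+2}>0$.

If $k\ge1$, Lemma 11 for $\Psi$ gives the opposite sign, because $y_i>1$. So $k=0$ and $j=d-2$, and $E\perp\mathcal P_{d-2}$ gives $g=\epsilon\Pi_{d-2}f$. ∎

### 4.4 Existence and uniqueness at each level

Fix $j\in J$ with $j<d$, and put $k=(d-j)/2$.

**Lemma 13 (Constrained Chebyshev polynomial).** *For each real $a\ne0$, there is exactly one polynomial*

$$G_*(\xi)=a\xi^j+c^*_{j+2}\xi^{j+2}+\dots+c^*_d\xi^d\in\mathcal P_d$$

*that has $k$ distinct positive critical points at which $|G_*|=1$. These points are nondegenerate local maxima of $|G_*|$.*

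*Proof.* See Appendix B. ∎

Put $\tau=\epsilon^{1/j}$. Let $\omega=1$ if $f_jf_{j+2}<0$, and $\omega=\mathrm i$ otherwise. By Lemma 11, a regular local minimum with $k$ contacts has $y_i/\omega^2>0$. For odd $d$ there is therefore none unless $\omega=1$, which we then assume.

**Lemma 14.** *For small $\epsilon$ there is a polynomial $g^{(j)}=\epsilon\Pi_jf+\mathcal O(\epsilon\tau^2)$ with the following property. A regular point with $k$ contacts is a local minimum if and only if it realizes $g^{(j)}$, and Corollary 10 applies to each such point. Moreover $g^{(j)}(\omega\xi/\tau)\to G_*(\xi)$, where $a=2^{j-1}\omega^jf_j$.*

*Proof.* We use coordinates $b\in\mathcal P_j$ and $c=(c_{j+2},\dots,c_d)\in\mathbb R^k$ on $\mathcal P_d$, defined by

$$
\frac{g(x)}\epsilon=b(x)+\sum_{l>j}c_l\,\omega^{-l}\tau^{l-j}x^l,\qquad G(\xi):=g\Big(\frac{\omega\xi}\tau\Big)=\tau^jb\Big(\frac{\omega\xi}\tau\Big)+\sum_{l>j}c_l\xi^l. \tag{10}
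$$

The real polynomial $G$ depends polynomially on $(b,\tau^2,c)$. It equals $G_*$ at $(\Pi_jf,0,c^*)$.

*Existence.* Near this point, $G$ has $k$ simple positive critical points $\xi_i$ close to those of $G_*$. The Jacobian of the critical values with respect to $c$ is $(\xi_i^l)_{i,l}$, a Vandermonde matrix in the $\xi_i^2$ up to row scaling. So the equations $|G(\xi_i)|=1$ define a smooth function $c=c(b,\tau^2)$, and hence a manifold $\mathcal M$ parameterized by $b$.

By (10), on $\mathcal M$ we have

$$
\epsilon^{-2}\|g-\epsilon f\|^2=\|b-f\|^2+\mathcal O(\tau^2),
$$

where the error is bounded in $C^2$ as a function of $b$. In a fixed neighborhood of $\Pi_jf$ this function has exactly one critical point. It is a strict minimum, at $b=\Pi_jf+\mathcal O(\tau^2)$. Call the resulting polynomial $g^{(j)}$.

Its other critical values tend to $0$, so the only multiple roots of $\mathfrak F_{g^{(j)}}$ are the $k$ points $y_i=\omega^2\xi_i^2/\tau^2$. Criticality on $\mathcal M$ means $E\perp D\mathcal P_j$. Thus the computation (9) applies, and the choice of $\omega$ gives $\langle E,h_i\rangle>0$. Every $\Phi$ that realizes $g^{(j)}$ with $k$ contacts therefore satisfies the hypotheses of Corollary 10.

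*Uniqueness.* Take any sequence of regular local minima with $k$ contacts. By Lemma 11, $b\to\Pi_jf$, $G(0)\to0$, and

$$
G'(\xi)=\tilde q(\xi)\prod_{i=1}^k\Big(1-\frac{\xi^2}{\xi_i^2}\Big),\qquad 0<\xi_1<\dots<\xi_k,\qquad|G(\xi_i)|=1,
$$

where $\tilde q\in\mathcal P_{j-1}$ tends to $ja\xi^{j-1}$.

On $[0,\xi_1]$ we have $|G'|\le|\tilde q|$, so $\xi_1$ is bounded away from zero. Hence the coefficients of $G$ are bounded. The zeros of $\tilde q$ tend to $0$, and so do the values of $G$ there. Checking critical values now gives $|G|\le1$ on $[0,\xi_k]$. Every limit of $G$ is nonconstant because $a\ne0$, so $\xi_k$ is bounded.

Finally, $G$ is strictly monotone between consecutive $\xi_i$, so its values there differ by $2$, and the $\xi_i$ stay separated. Lemma 13 now forces $G\to G_*$. Thus $g$ eventually lies on $\mathcal M$. It is critical there by Lemma 11, so $g=g^{(j)}$. ∎

### 4.5 Proof of Theorem 1

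Assign a regular local minimum with $k$ contacts to class $j=d-2k$. If $k=0$, then $E\perp\mathcal P_d$, so $g=\epsilon f$. In this case put $g^{(d)}=\epsilon f$, $\omega=1$, $\tau=\epsilon^{1/d}$ and $G_*=2^{d-1}f_d\xi^d$. For $k\ge1$ use Lemma 14.

We count the roots of $\mathfrak F_{G_*}$. Since $G_*'=ja\xi^{j-1}\prod_i(1-\xi^2/\xi_i^2)$, there are $k$ double roots and $j$ simple roots. On the positive axis, $G_*$ touches $\pm1$ at the $\xi_i$ and then leaves $[-1,1]$ once. This gives one positive simple root. For odd $d$ there is no negative root. For even $d$, the function $G_*(\mathrm i\xi)$ is real, starts at $0$, and is strictly monotone for $\xi>0$. This gives exactly one negative root.

The polynomial $\mathfrak F_{g^{(j)}}$ has $k$ double roots by construction, and its remaining roots converge after rescaling to these simple roots. Hence

$$
(\rho,\kappa)=\Big(2,\frac{j-2}2\Big)\ \text{ for even }d,\qquad(\rho,\kappa)=\Big(1,\frac{j-1}2\Big)\ \text{ for odd }d.
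$$

Lemma 6 gives $2^{j/2+2}$ and $2^{(j+1)/2}$ phase factors, respectively. In particular the global minima are finite in number, and so are strict.

By Lemma 12, the only other candidates are exceptional points $(\Psi,\pi/2)$ with $g_\Psi=-\epsilon\Pi_{d-2}f$, when $d$ is odd and $f_{d-2}f_d>0$. The count just made, applied in degree $d-2$, gives $2^{(d-1)/2}$ such points.

At each of them, (4) for $\Psi$ shows that $\cos2\phi_0$ has the sign of $-f_{d-2}$. Then (4) in degree $d$ gives $g_df_d\le0$ at all nearby symmetric phases. There

$$
F\ge\tfrac12(g_d-\epsilon f_d)^2\ge\tfrac12\epsilon^2f_d^2.
$$

Equality requires $\cos\phi_n=0$ and $g=\epsilon\Pi_{d-2}f$, which leaves only the finitely many candidates. So they are strict local minima, and they form class $d-2$. Statement (3) follows from Corollary 10. ∎

## 5 Local minimizers at finite norm

In this section $d=2n$. We regard elements of $\mathcal P_d$ as polynomials in $y$, and degrees and derivatives refer to $y$.

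### 5.1 Alternations outside the interval

Let $\mathcal B=\{g\in\mathcal P_d:\|g\|_\infty<1\}$, and let $g\in\mathcal B$ be nonconstant. On each of $(-\infty,0)$ and $(1,\infty)$, take a longest ordered sequence of points at which $|g|\ge1$ and the sign of $g$ alternates. Let $\nu(g)\ge2$ be the total number of points.

We can choose the outermost point on each side in an unbounded component of $\{|g|\ge1\}$, with $|g|>1$. Every other point lies in a bounded component, and we choose it to be a local maximum of $|g|$. For $m\ge1$, let $\mathcal X_m$ consist of the constants in $\mathcal B$ and the nonconstant $g\in\mathcal B$ with

$$
\nu(g)\ge\deg g-m+2.
$$

**Lemma 15.** *The set $\mathcal X_m$ contains $\mathcal P_{2m}\cap\mathcal B$ and is closed in $\mathcal B$. Every $g\in\mathcal X_m$ has $\kappa(g)<m$.*

*Proof.* The inclusion follows from $\nu\ge2$. Each bounded component of $\{|g|\ge1\}$ contains at least two roots of $1-g^2$, with multiplicity, and each unbounded one contains at least one. So there are at least $2\nu(g)-2$ real roots, which gives $\kappa(g)\le m-1$.

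For closedness, let $g\in\mathcal B$ be nonconstant. Choose $R>1$ so that all zeros of $g$ lie in $|y|<R$ and $|g(\pm R)|>1$. By compactness, every $\tilde g$ close to $g$ has at most $\nu(g)$ alternation points in $[-R,R]$. Each further alternation requires one of the $\deg\tilde g-\deg g$ zeros of $\tilde g$ outside the disc. Thus $\deg\tilde g-\nu(\tilde g)\ge\deg g-\nu(g)$, and $\mathcal B\setminus\mathcal X_m$ is open. ∎

### 5.2 Proof of Theorem 2

We use the fact that almost every point of a Euclidean space has a unique nearest point in a given nonempty closed set [18]. Let $g$ be the unique nearest point to $f$ in $\overline{\mathcal X_m}$.

The Cauchy–Schwarz inequality gives $\|h\|_\infty\le\sqrt{d+1}\,\|h\|$ on $\mathcal P_d$. So the closed ball about $f$ of radius $\|f-\Pi_{2m}f\|$ lies in $\mathcal B$. By Lemma 15, $g\in\mathcal X_m$, $\kappa(g)<m$, and $0<\|g-f\|\le\|f-\Pi_{2m}f\|$.

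*Step 1: $\deg g=n$ for almost every $f$.* Suppose that $\deg g=\delta<n$, with $\delta=0$ for constants. Put $h=y^2g'$ if $\delta\ge1$, and $h=y$ otherwise. Then $g+sh\in\mathcal X_m$ for small $s$ of either sign. For $\delta=0$ this is immediate. For $\delta\ge1$, the chosen alternation points survive and the degree rises by one. The sign at one of $\pm\infty$ flips, which adds an alternation.

Hence $\langle g-f,h\rangle=0$. Also, $g$ is a nearest point to $\Pi_{2\delta}f$ in $\overline{\mathcal X_m}\cap\mathcal P_{2\delta}$, so almost every $\Pi_{2\delta}f$ determines $g$. Since $\deg h=\delta+1$, the orthogonality then determines $f_{2\delta+2}$. By Fubini's theorem these targets form a null set.

*Step 2: the multiple roots of $1-g^2$.* Discard innermost alternation points until $n-m+2$ remain, keeping the two outermost ones. Let $y_1,\dots,y_k$ be the remaining points with $|g|=1$, so that $k\le n-m$. If $h$ vanishes at these points, then $g+sh\in\mathcal X_m$ for small $s$. Thus $f-g$ lies in the $k$-dimensional orthogonal complement of such $h$.

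Let $k'\ge k$ be the degree of $\Delta=\gcd(1-g^2,g')$. The polynomials of degree $n$ with a given $k'$ form a semialgebraic set. Partition it into smooth pieces on which the roots of $g\mp1$ move smoothly with constant multiplicities [19]. Differentiating $g\mp1=(y-y_0)^\mu u$ shows that every tangent vector vanishes to order at least $\mu-1$ at $y_0$, and so is divisible by $\Delta$. The set therefore has dimension at most $n+1-k'$.

Each $g$ allows only finitely many choices of the $y_i$. Hence the targets for which $k'>k$ lie in a semialgebraic set of dimension at most $n+1-k'+k\le n$, which is null. For all other targets, the $y_i$ are double roots of $1-g^2$ and the remaining roots are simple.

*Step 3: counting.* There are $\rho+2\kappa(g)=2n-2k\ge2m$ simple roots. The endpoints of the two unbounded components are among them, so $\rho\ge2$. Lemma 6 gives at least $2^{m+2}$ points $\Phi$ that realize $g$ with contacts $y_1,\dots,y_k$.

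By Lemma 9, all phases near such a $\Phi$ keep the $n-m+2$ alternations, and so realize elements of $\mathcal X_m$. Hence $\Phi$ is a local minimum, with or without symmetry. It is strict on $\mathbb T_d$ because the nearest point is unique and has finitely many symmetric realizations. ∎

## 6 Constant phase factors

*Proof of Theorem 3.* Let $\Phi=(\frac\phi2,\phi,\dots,\phi,\frac\phi2)$ and $\alpha=\cos\phi$. Then $U=V^d$, where $V=e^{\mathrm i\phi Z/2}We^{\mathrm i\phi Z/2}$ has determinant $1$ and trace $2\alpha x$. Therefore

$$
U=T_d(\alpha x)I+\tfrac1dT_d'(\alpha x)(V-\alpha xI). \tag{11}
$$

Take $\alpha=(-1)^ns/d$ with $0<s\le\lambda$. The realized polynomial $g^s=T_d(\alpha x)$ satisfies

$$
(g^s)'(x)=s\prod_{i=1}^n\Big(1-\frac{x^2}{y_i}\Big),\qquad\sqrt{y_i}=\frac ds\sin\frac{(2i-1)\pi}{2d}\ge\frac3{2s}>1.
$$

Each $y_i$ is a double root of $\mathfrak F_{g^s}$ at which $U=\pm I$, by (11). So it is a contact, and $\gamma\gamma''<0$ there. The manifold $\mathcal M$ is one-dimensional, and is locally the curve $s\mapsto g^s$.

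The cubic Taylor coefficient of $T_d$ gives $\sum_i1/y_i=(1-d^{-2})s^2/2$. Differentiating the product yields $(g^s)''\ge-s^3x$ on $[0,1]$. Thus $E^s=g^s-f$ satisfies

$$
(E^s)''(x)\ge-f''(x)-\lambda^3x>0\qquad(0<x\le1). \tag{12}
$$

The derivative of $\|E^s\|^2$ with respect to $s$ is $2\langle E^s,x(g^s)'\rangle/s$. As $s\downarrow0$ it tends to $-f_1<0$. At $s=\lambda$ it is positive, because $E^\lambda(0)=(E^\lambda)'(0)=0$ and (12) give $E^\lambda>0$ on $(0,1]$. So the cost has a minimizer $s\in(0,\lambda)$, which is strict since the cost is a nonconstant polynomial in $s$. Write $g$ and $E$ for the corresponding polynomials.

We have $\langle E,xg'\rangle=0$ and $xg'>0$ on $(0,1]$. By convexity and $E(0)=0$, there is $x_0\in(0,1)$ with $E<0$ on $(0,x_0)$ and $E>0$ on $(x_0,1]$. Consequently

$$
\langle E,h_i\rangle=\Big\langle E,\ xg'\Big(\frac1{1-x^2/y_i}-\frac1{1-x_0^2/y_i}\Big)\Big\rangle>0,
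$$

and Corollary 10 applies.

For the energy bound, fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$. By (12), $\int E\chi''\,\mathrm dx=\int E''\chi\,\mathrm dx$ is bounded below by a positive constant independent of $d$. Hence so is $\|E\|$. For the target $-f$, replace $\alpha$ by $-\alpha$. ∎

## 7 Comparison with numerical results

For $f=T_4+2T_2+T_0$, Theorem 1 gives $16$ global and $8$ non-global minima. At level $j=2$ we have $\omega=\mathrm i$ and $G_*=-4\xi^2+4\xi^4$. So (10) gives the energy

$$
F=\tfrac12\epsilon^2(1-\epsilon)+\mathcal O(\epsilon^4).
$$

At $\epsilon=1/440$ the main term is $2.5768\times10^{-6}$. The two local minima found in [3, Section 7.2] both have the reported value $2.5769\times10^{-6}$. This is only a consistency check, since we have not estimated the threshold for $\epsilon$.

The same section of [3] reports no non-global minimum in the plotted landscape of $(x^3-2x)/\sqrt3$. There is in fact one. The negative of this cubic has $\lambda=2/\sqrt3$ and second derivative $-2\sqrt3\,x<-\lambda^3x$, so Theorem 3 applies for every odd $d\ge3$. For $d=3$, minimizing over $\alpha$ locates it at $(\phi_0,\phi_1)\approx(0.653,1.305)$, with $F\approx8.0\times10^{-3}$.

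## Appendix A. Proof of Lemma 7

The roots of $\mathfrak F_{g^s}$ converge on the sphere to those of $\mathfrak F_g$. We lift them to a conjugation-invariant multiset that converges to the roots of $A$. Consider the cluster converging to a root $y_0$.

Suppose first that $y_0\notin[0,1]$, and let its preimages $r,1/r$ have multiplicities $\mu,\mu'$ in $A$. We lift $\mu$ members of the cluster near $r$ and the other $\mu'$ near $1/r$. For non-real $y_0$ any choice works, provided we make the conjugate choice at $\bar y_0$. For $y_0\in\mathbb R\cup\{\infty\}$, both parts must be conjugation-invariant. Such a split always exists if $\mu$ or $\mu'$ is even. If both are odd, then $y_0$ is a contact, and the split exists because the cluster contains a real root.

Now let $y_0\in[0,1]$. Lift the roots outside $[0,1]$ into the open unit disc. Roots in $(0,1)$ have even multiplicity because $\|g^s\|_\infty\le1$, and we lift them to conjugate pairs on the circle. Roots at $0$ or $1$ have a single preimage. Only one conjugation-invariant multiset of a given size lies above $y_0$, so these lifts converge to the corresponding roots of $A$.

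Choose real polynomials $A^s\to A$ with the lifted roots. Then $A^s(z)A^s(1/z)=\beta_s\mathfrak F_{g^s}(y)$ with $\beta_s\to1$, and we rescale so that $\beta_s=1$.

If $\Phi$ is regular, the inequality in Theorem 4 holds for $A^s$ when $s$ is small, so $(g^s,A^s)$ is realized by some $\Phi^s$. Every accumulation point of $\Phi^s$ has the pair $(g,A)$, and therefore equals $\Phi$.

Let $\Phi=(\Psi,\pi/2)$ be exceptional. Since $\deg g^s=d$, one of $(g^s,\pm A^s)$ is realized by some $\Phi^s$. An accumulation point has the pair $(g,\pm A)$, so it is singular. It cannot have $\cos\phi_l=0$ with $1\le l<n$, because (5) would give $\deg g\le d-4$. Hence it has the form $(\Psi',\pi/2)$, where $\Psi'$ is regular with the pair $(g_\Psi,\pm A_\Psi)$. Theorem 4 forces the plus sign and $\Psi'=\Psi$. In both cases, compactness of $\mathbb T_d$ gives $\Phi^s\to\Phi$. ∎

## Appendix B. Proof of Lemma 13

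Let $\mathcal V=\operatorname{span}\{\xi^j,\xi^{j+2},\dots,\xi^d\}$, which has dimension $k+1$. Its elements vanish at $0$. By equivalence of norms, there is $\beta>0$ such that every nonzero element attains its maximum modulus on $[0,1]$ only in $(\beta,1]$.

On $[\beta,1]$ the functions $\xi^j,\dots,\xi^{d-2}$ form a Chebyshev system. By the alternation theorem [17, Chapter 3], exactly one monic $C\in\mathcal V$ of degree $d$ attains its maximum modulus with alternating signs at $k+1$ points. At least $k$ of these points are interior. They account for all $k$ positive zeros that $C'$ can have, so the coefficient of $\xi^j$ in $C$ is nonzero. There is therefore exactly one choice of sign and of $\sigma>0$ for which

$$
G_*(\xi)=\pm\frac{C(\xi/\sigma)}{\max_{[0,1]}|C|}
$$

has $\xi^j$ coefficient $a$. This proves existence.

Conversely, let $G$ have the stated properties, with critical points $\xi_1<\dots<\xi_k$. Then $G'=ja\xi^{j-1}\prod_i(1-\xi^2/\xi_i^2)$. So $G$ starts at $0$ and alternates between $\pm1$ at the $\xi_i$, which are nondegenerate maxima of $|G|$. It reaches $-G(\xi_k)$ at a unique $\sigma>\xi_k$. Thus $G(\sigma\xi)$ has maximum modulus $1$ on $[0,1]$ and alternates at $k+1$ points. It is a multiple of $C$, and $G=G_*$. ∎

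## References

1. G. H. Low and I. L. Chuang, Optimal Hamiltonian simulation by quantum signal processing, *Phys. Rev. Lett.* 118 (2017), 010501.
2. Y. Dong, X. Meng, K. B. Whaley and L. Lin, Efficient phase-factor evaluation in quantum signal processing, arXiv:2002.11649.
3. J. Wang, Y. Dong and L. Lin, On the energy landscape of symmetric quantum signal processing, *Quantum* 6 (2022), 850; arXiv:2110.04993.
4. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, *Proc. STOC* (2019).
5. J. Haah, Product decomposition of periodic functions in quantum signal processing, *Quantum* 3 (2019), 190.
6. Y. Dong, L. Lin, H. Ni and J. Wang, Infinite quantum signal processing, arXiv:2209.10162.
7. Y. Dong, L. Lin, H. Ni and J. Wang, Robust iterative method for symmetric quantum signal processing in all parameter regimes, arXiv:2307.12468.
8. M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele and J. Wang, Infinite quantum signal processing for arbitrary Szegő functions, arXiv:2407.05634.
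9. L. Lin, Mathematical and numerical analysis of quantum signal processing, arXiv:2510.00443.
10. M. Poppel et al., Same spectrum, different fate: trainability of single-qubit re-uploading circuits through the lens of quantum signal processing, arXiv:2610.21778.
11. J. M. Courtney, Optimal bounds, barriers, and extensions for non-Hermitian bivariate quantum signal processing, arXiv:2605.12656.
12. S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141.
13. B. Legat, C. Yuan and P. A. Parrilo, Low-rank univariate sum of squares has no spurious local minima, *SIAM J. Optim.* 33 (2023).
14. G. Blekherman, R. Sinn, M. Velasco and S. Zhang, Spurious local minima in nonconvex sum-of-squares optimization, arXiv:2411.02208.
15. W. Magnus and S. Winkler, *Hill's Equation*, Interscience, 1966.
16. E. B. Saff and R. S. Varga, On incomplete polynomials II, *Pacific J. Math.* 92 (1981).
17. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
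18. P. Erdős, Some remarks on the measurability of certain sets, *Bull. Amer. Math. Soc.* 51 (1945).
19. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
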